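# Agnostic Learning of Deterministic Labels with Predictors that Complement a Lookup Table

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are a deterministic function of the input, a learner can sometimes match the best classifier in a class much faster than the usual agnostic rate allows. Existing bounds use the VC dimension $d$ and the diameter $D$ of the class, and are tight up to logarithms for the hardest classes. We determine the rate of *every* nontrivial class, up to logarithms, through a single penalized Gaussian width. The learner is a deferral system: its expert is a lookup table, and its classifier and rejector are trained jointly to complement the table. We also determine the worst case over classes up to universal constants, for all sample sizes $n$ when $d\ge\log(D/d)$, and outside one transition window otherwise. This worst case is $d^{2/3}D^{1/3}/n$ for moderate $n$, but becomes $\sqrt{dD}/n$ once $n/d$ is doubly exponential in $D/d$.

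## 1 Introduction

How many examples does it take to match the best classifier in a class, when the labels carry no noise but the class is wrong? Ben-David and Urner [BU14] showed that the VC dimension does not decide this. With $n$ examples, the excess risk is of order $1/\sqrt n$ if members of the class can differ on arbitrarily many points. It is $\tilde O(D/n)$ if they differ on at most $D$ points. Ben-David, Hanneke, Mansouri and Shaeiri [BHMS26] recently lowered the dependence on $D$ to $D^{1/3}$, and showed that this is tight up to logarithms for some classes.

Two questions remain. First, which quantity determines the rate of a *given* class? We will see that classes with the same $d$ and $D$ can have polynomially different rates. Second, is the cube root the true worst-case dependence, or do the logarithms conceal a different one?

We approach both through expert deferral. Charusaie, Mozannar, Sontag and Samadi [CMSS22] study systems in which a rejector routes each input to a classifier or to a human. Their central point is that the classifier should be trained jointly with the rejector, so that its capacity complements the expert. Deterministic labels supply an expert for free, namely a table of stored examples, which is never wrong on the points it contains. We train a classifier and a rejector on what the table leaves. Joint training makes the estimation error depend on the complexity of the class only *on the points where the best classifier errs*. These are also the points where the table gains on that classifier, so the two effects can be balanced point by point.

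Our contributions are as follows.

- **A guarantee for joint learning:** a classifier-rejector pair trained with a fee for deferral pays for the complexity of the class only on the comparator's error set, up to an additive logarithmic term (Section 4).
- **The rate of each class:** a penalized Gaussian width determines the minimax excess risk of every nontrivial class, up to logarithms (Section 5).
- **Worst-case rates up to constants:** the cube-root law holds with no logarithm over a doubly exponential range of sample sizes, and then gives way to a square-root law (Section 6).

## 2 Related Work

Kääriäinen [Kää06] and Ben-David and Urner [BU14] proved lower bounds by imitating label noise with a random labeling of many light points. One of our two lower bounds uses this device. Memorization as a route to fast rates appears in [BU14].

The closest work is [BHMS26]. It uses memorization to obtain a sample complexity announced as $\tilde O(D^{1/3}/\varepsilon)$ for classes of VC dimension $d$, and it constructs classes that match this bound up to logarithms. The exponent $1/3$ is theirs. To our knowledge, the characterization for each class, the bounds without logarithms and the square-root regime are new.

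Bousquet and Zhivotovskiy [BZ21] extend the $\tilde O(D/n)$ rate to bounded noise. Their classifier abstains where two hypotheses disagree, following aggregation methods such as [Aud07], and stored labels fill in the abstentions. Regions of disagreement also drive the agnostic learner of [HLZ24]. Our rejectors are intersections of two such regions, so the resulting predictor is a majority of three hypotheses. Majorities of three separately trained hypotheses are analyzed in [Sim15, AHLZ24], and Lemma 3 borrows an argument from the latter. Our second lower bound exploits the learner's ignorance of the marginal distribution, as [GPS19] does in the realizable case.

From [CMSS22] we take the principle of training against the expert and the deferral objective with a penalty. That paper does not consider our problem, and we use none of its theorems.

## 3 Problem Setting

Let $\mathcal X$ be countable, and identify a binary classifier with the set of points that it labels positive. An instance consists of a distribution $P$ on $\mathcal X$ and an arbitrary labeling $F\subseteq\mathcal X$. A classifier $h$ has error set $E_h=h\triangle F$ and risk $P(E_h)$. A learner receives $n$ independent draws from $P$, labeled by $F$. It may be randomized and may output any classifier $\hat h$.

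For a class $\mathcal H$, let $\varepsilon_n(\mathcal H)$ be the infimum of the $\varepsilon\ge0$ for which some learner satisfies, on every instance,
$$\Pr\Big[P(E_{\hat h})\le\inf_{h\in\mathcal H}P(E_h)+\varepsilon\Big]\ge0.99 .$$
The *diameter* of $\mathcal H$ is $\sup_{h,h'\in\mathcal H}|h\triangle h'|$. As in [BEHW89], a class is *nontrivial* if it has two distinct members that are not complements.

For a finite measure $\mu$ on $\mathcal X$, write $\|\mu\|_2^2=\sum_x\mu_x^2$, and write $\mu|_A$ for its restriction to $A$. With independent standard Gaussians $\xi_x$, define the width
$$W_{\mathcal H}(\mu)=\mathbb E\sup_{h\in\mathcal H}\sum_{x\in h}\sqrt{\mu_x}\,\xi_x .$$
For an infinite class this means the supremum over finite subclasses. Our complexity measure is
$$\Gamma_n(\mathcal H)=\sup\big\{W_{\mathcal H}(\mu)-\|\mu\|_2^2\;:\;\mu(\mathcal X)\le n\big\}.$$
One should read $\mu_x$ as the expected number of times that $x$ is sampled. The first term is the cost of estimation, and the second is the gain from memorization.

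A *Poisson sample with intensity $\mu$* consists of independent counts $N_x\sim\mathrm{Poisson}(\mu_x)$ and the labels of the sampled points. We treat $N$ as a measure. Throughout, $c$ and $C$ are positive constants that may change between lines. "W.h.p." means with probability at least $1-\delta$, where $\delta>0$ is any fixed number on which the constants may depend. Each proof intersects a bounded number of such events, so the constants in the theorems are universal.

## 4 Joint Learning Against a Lookup Table

### 4.1 The Deferral System

The system can defer in two ways. On stored points it defers to the table. Elsewhere, a classifier $g$ from a finite class $\mathcal G$ defers to two other members of $\mathcal G$ when both contradict it. The available rejectors are therefore
$$\mathcal R(g)=\{(g\triangle g')\cap(g\triangle g''):g',g''\in\mathcal G\},$$
and the pair $(g,r)$ predicts $g\triangle r$. Given a sample $N$, we charge a fee of $1/2$ for each deferral of the second kind and solve
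$$(\hat g,\hat r)\in\operatorname*{argmin}_{g\in\mathcal G,\ r\in\mathcal R(g)}\ N(E_{g\triangle r})+\tfrac12N(r).\tag{1}$$

> **Algorithm 1: Complementing a lookup table**
>
> **Input:** independent Poisson samples $N_1,\dots,N_4$ with intensity $\lambda=(n/4000)P$.
>
> 1. Store the labeled points of $N_1$ in a table $S$, and delete the points of $S$ from the other samples.
> 2. Use $N_2$ and $N_3$ to choose a finite class $\mathcal G$.
> 3. Solve (1) with $N=N_4$.
>
> **Return:** the classifier $\hat h$ that follows the table on $S$ and $\hat g\triangle\hat r$ elsewhere.

By Markov's inequality, $n$ examples suffice to generate the input with probability at least $0.999$. Given $S$, the reduced samples are Poisson with intensity $\nu=\lambda|_{\mathcal X\setminus S}$. Our two theorems use different choices in step 2.

### 4.2 Guarantees

**Joint learning.** The first result concerns step 3 alone.

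**Proposition 1.** *Let $\mathcal G$ be finite, let $N$ be a Poisson sample with intensity $\nu$, and fix $g^*\in\mathcal G$ with error set $Z$. W.h.p., every solution of (1) satisfies*
$$\nu(E_{\hat g\triangle\hat r})\le\nu(Z)+C\big(W_{\mathcal G}(\nu|_Z)+\log(2|\mathcal G|)\big).$$

Appendix A contains the proof. The usual analysis of empirical risk minimization has $W_{\mathcal G}(\nu)$ in place of $W_{\mathcal G}(\nu|_Z)$. The improvement comes from a dichotomy. If two hypotheses differ mostly outside $Z$, then one of them can be profitably overruled. The hypotheses that cannot be overruled must therefore have comparable distances on $Z$ and on the whole domain.

**Adding the table.** The table corrects some of the comparator's errors, and this gain offsets the width.

**Proposition 2.** *Fix a classifier $h^*$ with error set $Z^*$, and let $\sigma=\|\nu|_{Z^*}\|_2^2$. For any choice in step 2, w.h.p. Algorithm 1 satisfies*
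$$\lambda(E_{\hat h})-\lambda(Z^*)\le C\Big(\Gamma_n(\mathcal G)+\log(2|\mathcal G|)+\min_{g\in\mathcal G}\nu(E_g\setminus Z^*)\Big)-c\,\sigma .$$

This is proved in Appendix B.

## 5 The Rate of Each Class

**Theorem 1.** *For every nontrivial class $\mathcal H$ of VC dimension $d$ and every $n\ge d$,*
$$\frac{c\,\Gamma_n(\mathcal H)}{n\log^{4/3}(en)}\ \le\ \varepsilon_n(\mathcal H)\ \le\ \frac{C\big(\Gamma_n(\mathcal H)+d\log(en/d)\big)}{n}.$$

The proof is in Appendix C. Placing mass $1/4$ on each point of a shattered set shows that $\Gamma_n(\mathcal H)\ge d/8$. Hence $\varepsilon_n(\mathcal H)=\tilde\Theta(\Gamma_n(\mathcal H)/n)$, whether or not the diameter is finite.

**Examples.** (1) If the diameter is infinite, place mass $1/n$ on each of $n^2$ points where two members differ. This gives $\Gamma_n\ge\sqrt{n/2\pi}-1$, which reflects the slow rate of [BU14].

(2) Let $\mathcal H$ consist of all unions of $d\ge2$ disjoint blocks, of sizes $b_1,\dots,b_d$. If block $i$ has mass $m_i$, the best value of the objective is $\sum_i\big(\sqrt{m_i/2\pi}-m_i^2/b_i\big)$. For $n\ge\sum_ib_i^{2/3}$ we obtain $\Gamma_n=\Theta\big(\sum_ib_i^{1/3}\big)$.

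Now fix the diameter $\sum_ib_i=d^3$. Equal blocks give the rate $\tilde\Theta(d^{5/3}/n)$, while one large block and $d-1$ singletons give $\tilde\Theta(d/n)$. No function of $d$, $D$ and $n$ describes both classes.

## 6 Worst-Case Rates

### 6.1 From the Cube Root to the Square Root

For integers $1\le d\le D$ and $n\ge d$, let $\varepsilon_n(d,D)$ be the supremum of $\varepsilon_n(\mathcal H)$ over classes of VC dimension at most $d$ and diameter at most $D$. Put
$$\kappa=\frac Dd,\qquad\Lambda=\log\log\frac{16n}d,\qquad\Phi_\beta=\min\Big\{\sqrt{\tfrac dn},\ \ \tfrac dn\Big(\kappa^{1/3}+\min\{\kappa^{1/2},\Lambda^\beta\}\Big)\Big\}.$$

**Theorem 2.** *Let $\beta=\lceil d/2\rceil/(\lceil d/2\rceil+1)$. Then*
$$c\,\Phi_\beta\le\varepsilon_n(d,D)\le C\,\Phi_1 .$$
*In particular, $\varepsilon_n(d,D)=\Theta(\Phi_1)$ if $d\ge\log\kappa$, or if $\Lambda\le\kappa^{1/3}$, or if $\Lambda\ge\kappa$.*

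Appendix D gives the proof. When $d\ge\log\kappa$, the theorem describes four regimes.

| Sample size | Order of $\varepsilon_n(d,D)$ |
|---|---|
| $n/d\le\kappa^{2/3}$ | $\sqrt{d/n}$ |
| $n/d\ge\kappa^{2/3}$ and $\Lambda\le\kappa^{1/3}$ | $d^{2/3}D^{1/3}/n$ |
| $\kappa^{1/3}\le\Lambda\le\kappa^{1/2}$ | $d\Lambda/n$ |
| $\Lambda\ge\kappa^{1/2}$ | $\sqrt{dD}/n$ |

For every $d$ and $D$, the worst-case sample complexity for all sufficiently small $\varepsilon$ is thus $\Theta(\sqrt{dD}/\varepsilon)$. A cube-root bound can hold at all accuracies only if it carries a factor that grows with $1/\varepsilon$.

### 6.2 Why the Exponent Changes

Consider the root-to-leaf paths in a tree of depth $k$, a class of VC dimension one. Give each node of one secret path a positive label and intensity of order $k^{-1/2}$. The path has mass of order $\sqrt k$, yet typically none of its nodes is sampled twice.

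Now cover the tree with very light, mostly negative points. If the degrees grow fast enough, every node has many sampled positive children, and these conceal the examples from the path. The added points are also too light to reward memorization. This background needs a total mass that is doubly exponential in $k$, which explains why the effect appears so late.

## 7 Discussion

Training a classifier-rejector pair to complement a table is nearly optimal for every class, and a variant of the same system gives the worst-case rate up to constants in the regimes listed above.

Some gaps remain. Theorem 1 is tight only up to logarithms. Its additive term cannot be reduced to $O(d)$, by Lemmas 2 and 4, so a characterization up to constants needs more than $\Gamma_n$. In Theorem 2, a factor of at most $\Lambda^{2/(d+2)}$ is unresolved when $d<\log\kappa$ and $\kappa^{1/3}<\Lambda<\kappa$. Finally, we work at constant confidence and make no claim about computational efficiency.

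## Notation and Known Results

The $\mu$-distance between two sets is $\mu(h\triangle h')$. The *traces* of a class on $A$ are the sets $h\cap A$. In the following facts, $\mathcal H$ has VC dimension at most $d$, where $d\ge1$.

**(F1) Counting and packing.** By Sauer's lemma, $\mathcal H$ has at most $(em/d)^d$ traces on a set of at most $m$ points, for $m\ge d$. Consequently, $\{h\cap(h'\cup h''):h,h',h''\in\mathcal H\}$ has VC dimension at most $Cd$. If $\mu(\mathcal X)\le m$ and $0<\rho\le m$, a subset of $\mathcal H$ with pairwise $\mu$-distances at least $\rho$ has log-cardinality at most $Cd\log(em/\rho)$ [Hau95].

**(F2) Relative deviations.** For a Poisson sample $N$ with intensity $\mu$,
$$\mathbb E\sup_{h\in\mathcal H}\big(\mu(h)-4N(h)\big)_+\le Cd\log\big(e+\mu(\mathcal X)/d\big).$$
To see this, condition on the sample size $m$. If $m\ge\mu(\mathcal X)/2$, the relative deviation inequality [BBL05, Theorem 5.1] bounds the supremum by $C(d\log(e+m/d)+u)$ with probability at least $1-e^{-u}$. Integrate over $u$ and apply Jensen's inequality. The other case has probability at most $4/\mu(\mathcal X)$ and contributes at most $4$.

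**(F3) Gaussian widths** [Ver18, Chapters 7 and 8]. The width is subadditive in $\mu$, and $W(a\mu)=\sqrt a\,W(\mu)$. If all $\mu$-distances in a class are at most the corresponding $\mu'$-distances, then $W(\mu)\le W(\mu')$ (Sudakov-Fernique). A finite class has $W_{\mathcal G}(\mu)\le\sqrt{2\mu(\mathcal X)\log|\mathcal G|}$. If all distances are at most $\rho_0$, and $\mathsf N_j$ balls of radius $\rho_j=2^{-j}\rho_0$ cover the class, then $W(\mu)\le C\sum_{j\ge1}\sqrt{\rho_j\log\mathsf N_j}$ (Dudley).

**(F4) Chaining.** For a finite class $\mathcal N$ and a Poisson sample $N$ with intensity $\nu$,
$$\mathbb E\max_{g,g'\in\mathcal N}\big[(\nu-N)(E_g)-(\nu-N)(E_{g'})\big]\le C\big(W_{\mathcal N}(\nu)+\log(2|\mathcal N|)\big).$$
Indeed, the increments satisfy Bernstein's inequality with variance $\nu(g\triangle g')$ and scale $1$. By [Tal14, Theorem 2.2.23], the left side is at most $C(\gamma_2+\gamma_1)$, for the metric $\sqrt{\nu(g\triangle g')}$ and the discrete metric respectively. The majorizing measure theorem [Tal14, Theorem 2.4.1] gives $\gamma_2\le CW_{\mathcal N}(\nu)$, and $\gamma_1\le C\log(2|\mathcal N|)$.

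**(F5) Realizable lower bound** [BEHW89, EHKV89]. A nontrivial class of VC dimension exactly $d$ has $n\varepsilon_n(\mathcal H)\ge cd$ for $n\ge d$.

## A Proof of Proposition 1

Write $\ell=\log(2|\mathcal G|)$, $W=W_{\mathcal G}(\nu|_Z)$ and $X_g=(\nu-N)(E_g)-(\nu-N)(Z)$. Every finite signed measure $\mu$ satisfies
$$\mu(E_{g\triangle r})=\mu(E_g)-\mu(r)+2\mu(r\setminus E_g).\tag{2}$$
There are at most $2|\mathcal G|^3$ sets of the form $r$ or $r\setminus E_g$ with $r\in\mathcal R(g)$. By Bernstein's inequality, w.h.p. each such set $A$ satisfies
$$|N(A)-\nu(A)|\le\nu(A)/1000+C\ell .\tag{3}$$
In particular, $\frac56N(A)-C\ell\le\nu(A)\le\frac76N(A)+C\ell$.

The argument has three steps. We show that (i) a saving on the sample is a larger saving on the distribution, (ii) hypotheses that allow little saving are separated on $Z$, and (iii) the width on $Z$ controls their fluctuations.

• **Step (i).** Let $\tau=\frac12N(\hat r)-2N(\hat r\setminus E_{\hat g})$. By (2), the optimal value of (1) is $N(E_{\hat g})-\tau$. Comparison with $(\hat g,\emptyset)$ and $(g^*,\emptyset)$ gives $\tau\ge0$ and $N(E_{\hat g})-N(Z)\le\tau$. Since $N(\hat r)\ge2\tau$,
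$$\nu(\hat r)-2\nu(\hat r\setminus E_{\hat g})\ge\tfrac56N(\hat r)-\tfrac73N(\hat r\setminus E_{\hat g})-C\ell=\tfrac76\tau+\tfrac14N(\hat r)-C\ell\ge\tfrac53\tau-C\ell .$$
Applying (2) to $\nu$ now yields
$$\nu(E_{\hat g\triangle\hat r})-\nu(Z)\le X_{\hat g}-\tfrac23\tau+C\ell .\tag{4}$$

• **Step (ii).** For $u>0$, define the nonrandom class
$$\mathcal G_u=\{g^*\}\cup\{g\in\mathcal G:\nu(r)\le6\nu(r\setminus E_g)+u\text{ for all }r\in\mathcal R(g)\}.$$
The optimality of $\hat r$ gives $N(r)\le4N(r\setminus E_{\hat g})+2\tau$ for all $r\in\mathcal R(\hat g)$. By (3), there is a constant $C_1$ such that $\hat g\in\mathcal G_u$ whenever $u\ge3\tau+C_1\ell$.

Take $g,g'\in\mathcal G_u$. The set $g\triangle g'$ is the disjoint union of
$$r=(g\triangle g')\cap(g\triangle g^*)\in\mathcal R(g)\quad\text{and}\quad r'=(g'\triangle g)\cap(g'\triangle g^*)\in\mathcal R(g').$$
On $r$, the classifier $g$ is right exactly where $g^*$ is wrong, so $r\setminus E_g=r\cap Z$. If $g=g^*$, then $r$ is empty. The same holds for $r'$ and $g'$. Therefore
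$$\nu(g\triangle g')\le6\,\nu\big((g\triangle g')\cap Z\big)+2u .\tag{5}$$

• **Step (iii).** Let $\mathcal N_u\ni g^*$ be a maximal subset of $\mathcal G_u$ with pairwise $\nu$-distances greater than $4u$. By (5), its $\nu$-distances are at most $12$ times its $\nu|_Z$-distances. Since $X_{g^*}=0$, (F3) and (F4) show that $Y_u=\max_{g\in\mathcal N_u}X_g$ is nonnegative and has mean at most $C(W+\ell)$.

Put $u_j=2^jC_2(W+\ell)$ for $j\ge0$, with $C_2$ large. By Markov's inequality and a union bound, w.h.p. $Y_{u_j}\le u_j/100$ for all $j$.

Let $u$ be the least $u_j$ with $u_j\ge3\tau+C_1\ell$. Then $u\le6\tau+C(W+\ell)$, and some $g\in\mathcal N_u$ has $\nu(g\triangle\hat g)\le4u$. As $g\triangle\hat g\in\mathcal R(g)$, equations (2) and (3) give $X_{\hat g}-X_g\le0.012u+C\ell$. Hence
$$X_{\hat g}\le u/10+C\ell\le0.6\,\tau+C(W+\ell).$$
Substituting this into (4) proves the proposition. ∎

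## B Proof of Proposition 2

• **Step (i): the gain of the table.** The quantity $\lambda(Z^*)-\nu(Z^*)=\sum_{x\in Z^*}\lambda_x\mathbb I_{x\in S}$ has mean $M=\sum_{x\in Z^*}\lambda_x(1-e^{-\lambda_x})$. Its variance is at most
$$\sum_{x\in Z^*}\lambda_x^2e^{-\lambda_x}=\mathbb E\sigma\le M .$$
By the inequalities of Chebyshev and Markov, w.h.p. the gain is at least $M/2-C$, and $\sigma\le CM$. So for a constant $c_0>0$,
$$\nu(Z^*)\le\lambda(Z^*)-2c_0\sigma+C .\tag{6}$$

• **Step (ii): the cost of estimation.** Condition on $N_1,N_2,N_3$. Let $g^*$ attain the minimum in the statement, and put $Z'=E_{g^*}\setminus Z^*$. Then $\nu(E_{g^*})\le\nu(Z^*)+\nu(Z')$, and (F3) gives
$$W_{\mathcal G}(\nu|_{E_{g^*}})\le W_{\mathcal G}(\nu|_{Z^*})+\nu(Z')+\log|\mathcal G| .$$
The table makes no errors, so $\lambda(E_{\hat h})=\nu(E_{\hat g\triangle\hat r})$. By Proposition 1, w.h.p.
$$\lambda(E_{\hat h})\le\nu(Z^*)+C_3\big(W_{\mathcal G}(\nu|_{Z^*})+\nu(Z')+\log(2|\mathcal G|)\big).$$
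For $0<a\le1$, the definition of $\Gamma_n$, applied to $a\nu|_{Z^*}$, gives
$$W_{\mathcal G}(\nu|_{Z^*})\le a^{3/2}\sigma+a^{-1/2}\Gamma_n(\mathcal G).$$
Choose a constant $a$ with $C_3a^{3/2}\le c_0$, and apply (6). ∎

## C Proof of Theorem 1

We begin with a lemma that turns a packing into a lower bound.

**Lemma 1.** *Let $\mu(\mathcal X)\le n$ and $M\ge2$. Suppose that $h_1,\dots,h_M\in\mathcal H$ all agree at a point $x_0$ and have pairwise $\mu$-distances in $[\rho,8\rho]$, where $\rho>0$. Then*
$$n\varepsilon_n(\mathcal H)\ge\tfrac1{26}\min\{\rho,\sqrt{\rho\log M}\}-22\|\mu\|_2^2-2 .$$

*Proof.* We may set $\mu_{x_0}=0$. Let $P(x)=\mu_x/n$ for $x\ne x_0$, and put the remaining mass on $x_0$, with the common label of the $h_i$. Let $\gamma=\frac1{13}\min\{1,\sqrt{\log M/\rho}\}$. Draw $i\in[M]$ uniformly. Independently for each $x\ne x_0$, let $F$ agree with $h_i$ at $x$ with probability $(1+\gamma)/2$.

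The sample can be generated by drawing every label afresh and then giving each repeated point its first label. By data processing, the mutual information between $i$ and the sample is at most
$$8\rho\,\gamma\log\frac{1+\gamma}{1-\gamma}\le24\rho\gamma^2<\tfrac17\log M .$$
By Fano's inequality, the probability $p$ of identifying $i$ satisfies $\mathrm{kl}(p\,\|\,1/M)<\frac17\log M$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(\frac34\,\|\,1/M)\ge\frac16\log M$ for all $M\ge2$, we get $p<3/4$. Hence any learner has $\mu(\hat h\triangle h_i)\ge\rho/2$ with probability at least $1/4$.

Let $T$ be the set of sampled points. Let $\zeta_x=1$ if $h_i$ is right at $x$, and $\zeta_x=-1$ otherwise. Then
$$n\big(P(E_{\hat h})-P(E_{h_i})\big)\ge\gamma\,\mu(\hat h\triangle h_i)-2\mu(T)+\sum_{x\in(\hat h\triangle h_i)\setminus T}\mu_x(\zeta_x-\gamma).$$
We have $\mathbb E\mu(T)\le\|\mu\|_2^2$. Given $i$, the sample and $\hat h$, the last sum is centered and has variance at most $\|\mu\|_2^2$. With probability at least $1/4-1/10-1/10>0.01$, the right side is therefore at least
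$$\gamma\rho/2-20\|\mu\|_2^2-\sqrt{10}\,\|\mu\|_2\ge\gamma\rho/2-22\|\mu\|_2^2-2 .$$
Averaging gives a fixed labeling $F$ on which the learner fails with probability greater than $0.01$. ∎

*Proof of Theorem 1.*

• **Upper bound.** Fix $h^*\in\mathcal H$ with $\lambda(E_{h^*})\le\inf_h\lambda(E_h)+1$. In step 2, let $\mathcal G\subseteq\mathcal H$ contain one representative of each trace on $N_2$. Then $\Gamma_n(\mathcal G)\le\Gamma_n(\mathcal H)$, and $\log|\mathcal G|\le d\log(en/d)$ whenever the input has at most $n$ points.

The representative $g$ of $h^*$ satisfies $N_2(g\triangle h^*)=0$. By (F2) for the class $\{h\triangle h^*:h\in\mathcal H\}$, w.h.p.
$$\nu(E_g\setminus Z^*)\le\nu(g\triangle h^*)\le Cd\log(en/d).$$
Apply Proposition 2 and divide by $n/4000$.

• **Lower bound.** Fix $\mu$ with $\mu(\mathcal X)\le n$, and put $L=\log(en)$ and $\rho_j=n2^{-j}$. Let $M_j$ be the largest size of a subset of $\mathcal H$ with pairwise distances in $[\rho_j,4\rho_j]$. A ball of radius $\rho_{j-1}$ is covered by $M_j$ balls of radius $\rho_j$, so we may take $\mathsf N_j\le M_1\cdots M_j$ in (F3). Summing a geometric series gives
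$$W_{\mathcal H}(\mu)\le C\sum_{j\ge1}\sqrt{\rho_j\log M_j}.$$
By (F1), the terms with $\rho_j<1$ total at most $C\sqrt{dL}$. The terms with $1\le\rho_j<\log M_j$ total at most $CdL$, because there $\rho_j<\log M_j\le CdL$. At most $2L$ nonzero terms remain, each with $M_j\ge2$ and $\log M_j\le\rho_j$.

For each of them we need members that agree at a point. If $M_j\ge3$, fix any point and keep $\lceil M_j/2\rceil\ge\sqrt{M_j}$ members that agree there. If $M_j=2$ and the two members are complements, nontriviality provides a third member. It agrees somewhere with each of the two, and its distance from one of them lies in $[\rho_j/2,4\rho_j]$. In every case, Lemma 1 with $\rho=\rho_j/2$ gives
$$\sqrt{\rho_j\log M_j}\le C\big(n\varepsilon_n(\mathcal H)+\|\mu\|_2^2+1\big).$$
Summing and using (F5), we find a constant $C_4\ge1$ such that every $\mu$ of mass at most $n$ satisfies
$$W_{\mathcal H}(\mu)\le C_4L\big(n\varepsilon_n(\mathcal H)+\|\mu\|_2^2\big).$$
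Apply this to $a\mu$ with $a=(C_4L)^{-2/3}$, and divide by $\sqrt a$. The result is $W_{\mathcal H}(\mu)-\|\mu\|_2^2\le(C_4L)^{4/3}\,n\varepsilon_n(\mathcal H)$. ∎

## D Proof of Theorem 2

Three lemmas come first. Lemma 2 bounds $\Gamma_n$. Lemma 3 provides a class for step 2 whose size does not grow with $n$. Lemma 4 carries out the construction of Section 6.2.

**Lemma 2.** *If a finite class $\mathcal G$ has VC dimension at most $d$, and its members have at most $D$ points, then $\Gamma_n(\mathcal G)\le Cd^{2/3}D^{1/3}$.*

*Proof.* Rank the points by decreasing $\mu$-mass. Let $B_0$ hold the first $D$ ranks, and let $B_j$ hold the ranks in $(2^{j-1}D,2^jD]$. Put $m_j=\sqrt{2^{1-j}D}\,\|\mu\|_2$. By Cauchy-Schwarz, $\mu(B_j)\le2^jm_j$.

For $j\ge1$, each point of $B_j$ has mass at most $\|\mu\|_2/\sqrt{2^{j-1}D}$. Hence $\mu(g\cap B_j)\le m_j$ for all $g\in\mathcal G$ and $j\ge0$. By (F1) and (F3),
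$$W_{\mathcal G}(\mu)\le\sum_{j\ge0}W_{\mathcal G}(\mu|_{B_j})\le C\sum_{j\ge0}\sqrt{m_j\,d\,(j+1)}\le Cd^{1/2}D^{1/4}\|\mu\|_2^{1/2}.$$
Subtract $\|\mu\|_2^2$ and maximize over $\|\mu\|_2$. ∎

**Lemma 3.** *Let $\mathcal H$ have VC dimension at most $d$ and members of at most $D$ points. Let $\mu$ be an unknown measure with $\mu(\mathcal X)\le n$ and $\|\mu\|_2^2\le BD$, where $B\ge1$ is a constant. From two independent Poisson samples with intensity $\mu$, one can compute a list $\mathcal U$ of unions of two members of $\mathcal H$ such that, for each fixed $h^*\in\mathcal H$, w.h.p.*
$$\log|\mathcal U|\le Cd\log(2\kappa),\qquad\min_{U\in\mathcal U}\mu(h^*\setminus U)\le Cd\min\{\sqrt\kappa,\ \Lambda+\log(2\kappa)\}.$$

*Proof.* We build one list for each term of the minimum and return their union.

• **First list.** Let $T_1$ and $T_2$ be the sets of points drawn at least twice in the first and second sample. Each is distributed as the support of a Poisson sample with intensity $\omega_x=\mu_x-\log(1+\mu_x)$, and
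$$\frac{\mu_x^2}{2(1+\mu_x)}\le\omega_x\le\frac{\mu_x^2}2 .$$
Thus w.h.p. $|T_1\cup T_2|\le CD$. Enumerate $\mathcal H$, and let $\phi(A)$ be its first member that contains $A$. The list is
$$\{\phi(h\cap T_1)\cup\phi(h\cap T_2):h\in\mathcal H\},$$
and (F1) gives the bound on its size.

Let $U$ be the entry obtained from $h^*$. We follow the argument of [AHLZ24, Section 2]. For $x\in h^*$, put $p_x=\Pr[x\notin\phi(h^*\cap T_1)]$, and let $A_i=\{x\in h^*:2^{-i}<p_x\le2^{1-i}\}$ for $i\ge1$. The set $A_i\setminus\phi(h^*\cap T_1)$ avoids $T_1$. So (F2), applied to $\omega|_{A_i}$, gives
$$2^{-i}\omega(A_i)\le Cd\log\big(e+\omega(A_i)/d\big),$$
and therefore $\omega(A_i)\le Cd\,i2^i$. By independence, $\mathbb E\,\omega(h^*\setminus U)=\sum_x\omega_xp_x^2\le Cd$. Since $\mu_x\le2\sqrt{\omega_x}+4\omega_x$ and $|h^*|\le D$, Cauchy-Schwarz shows that w.h.p. $\mu(h^*\setminus U)\le C\sqrt{dD}$.

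• **Second list.** Let $N$ be the first sample. Put $\theta_0=(2\kappa)^{-2}$ and $\theta_{j+1}=\theta_j^2$. Let $j_*$ be the least $j$ with $\theta_j\le d/n$, so that $j_*+1\le C\Lambda$. Partition the *light* points, those with $\mu_x\le\theta_0$, into
$$Q_j=\{x:\theta_{j+1}<\mu_x\le\theta_j\}\quad(j<j_*),\qquad Q_{j_*}=\{x:\mu_x\le\theta_{j_*}\}.$$
Every part satisfies $\mu(Q_j)\le Bd\,\theta_j^{-3}$. For $j<j_*$ this follows from $\mu(Q_j)\le BD/\theta_{j+1}$, and for $j=j_*$ it follows from $\mu(\mathcal X)\le n$.

Generate the set of sampled points of $Q_j$ in two rounds. First keep each $x$ with probability $(1-e^{-\mu_x})/\theta_j$, and then keep each survivor with probability $\theta_j$. With probability at least $1-\delta\theta_j$, the first round leaves at most $Bd\,\theta_j^{-5}/\delta$ points. As $\theta_j\le1/4$, the class has at most $\theta_j^{-Cd}$ traces on them.

A trace has at most $D$ points. For an integer $A\ge3$, the probability that at least $Ad$ of them survive the second round is at most
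$$(e\kappa\theta_j/A)^{Ad}\le\theta_j^{Ad/2}.$$
Take $A$ to be a large constant, and use $\sum_j\theta_j<1/2$. Then w.h.p. every $h\in\mathcal H$ contains at most $J=Ad(j_*+1)$ distinct sampled light points.

The list is a smallest subset of $\mathcal H$ that contains, for every $h\in\mathcal H$, some $U$ with $N(h\setminus U)\le J$. To bound its size, consider the union of $T_1$ with the points that are not light. W.h.p. it has at most $Cd\kappa^5$ elements. If $h$ and $U$ have the same trace on it, then every sampled point of $h\setminus U$ is light and was drawn once, so $N(h\setminus U)\le J$. One representative of each trace is thus a valid list, and (F1) applies.

Finally, $\mu(h^*)\le\sqrt B\,D$. By (F2) for $\mu|_{h^*}$, w.h.p. the entry $U$ for $h^*$ satisfies $\mu(h^*\setminus U)\le4J+Cd\log(2\kappa)$. ∎

**Lemma 4.** *There is a constant $C_0\ge1$ with the following property. Let $1\le s\le k$ be integers with $2s-1\le d$, and let $G=k^{s/(s+1)}$. Some class $\mathcal H$ of VC dimension at most $d$ and diameter at most $4dG^2$ has $\varepsilon_n(\mathcal H)\ge c\,dG/n$ for all $n\ge d\exp(\exp(C_0k))$.*

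*Proof.* We (i) define the class, (ii) draw a random instance, (iii) show that the planted points are hidden, and (iv) bound the excess risk. The parameters are
$$\eta=\tfrac1{100},\quad t=2s-1,\quad K=\big\lceil sk^{\frac{s-1}{s+1}}\big\rceil,\quad a=\eta sk^{-\frac1{s+1}},\quad\theta=\frac aK,\quad R=\Big(\frac{ks}\eta\Big)^2 .$$
Let $Q$ be the least power of two with $Q\ge KkR^2/\eta^4$, and put $q_j=Q^{2^{j-1}}$ for $j\in[k]$. Note that $\theta\le\eta$ and $q_1\cdots q_{j-1}=q_j/Q$.

• **Step (i).** A *forest* consists of $K$ trees. The nodes of tree $i$ at level $j\in[k]$ are the tuples $(i,z_1,\dots,z_j)$ with $z_l\in\mathbb F_{q_l}$. Nodes that agree in all but their last entry form a *sibling group*.

Identify $[K]$ with distinct elements of each field. For polynomials $f_l$ of degree less than $t$ over $\mathbb F_{q_l}$, let
$$h_f=\{v_{ij}:i\in[K],\ j\in[k]\},\qquad v_{ij}=(i,f_1(i),\dots,f_j(i)).$$

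These sets have VC dimension at most $t$. Indeed, suppose that $t+1$ nodes are shattered, so that they lie in one $h_f$. They belong to distinct trees, since a set that contains a node also contains its ancestors. Let $v$ be one of them with least level $j$. Any $h_{f'}$ that contains the other $t$ has $f'_l=f_l$ for all $l\le j$. It therefore contains $v$, which is a contradiction.

The domain consists of $w=\lfloor d/t\rfloor\ge d/(4s)$ disjoint forests and one more point $x_0$. A member of $\mathcal H$ selects one set $h_f$ in each forest. The VC dimension is at most $wt\le d$. Since $Kk\le2sG^2$, the diameter is at most $2wKk\le4dG^2$.

• **Step (ii).** Draw all polynomials independently and uniformly, and call the resulting hypothesis $h^*$. Label its nodes positive. Label every other node positive independently with probability $1/4$, and label $x_0$ negative.

Give each node at level $j$ the *background* intensity $\mu_v=R/q_j$. Give each node of $h^*$ an additional *planted* intensity $\theta$. Every sibling group has background mass $R$. Within one forest,
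$$\|\mu\|_2^2=KkR^2/Q\le\eta^4,\qquad\mu(h^*)\le KkR/Q\le\eta^4 .\tag{7}$$

A forest has total intensity at most $Q^{2^k}$. Since $Q\le Ck^{11}$, this is at most $\exp(\exp(C_0k))$ for a suitable $C_0$. We can therefore give $x_0$ the intensity that brings the total to $100n$. Call the resulting measure $\lambda$, and let $P=\lambda/(100n)$.

A Poisson sample with intensity $\lambda$ has at least $n$ points with probability at least $0.98$, and it then supplies $n$ independent draws from $P$. So it suffices to show that every learner with such a sample has $\lambda(E_{\hat h})-\lambda(E_{h^*})\ge c\,dG$ with probability at least $0.1$.

• **Step (iii).** Say that a planted node is *found* if it belongs to $\hat h$, and $\hat h$ contains less than a quarter of its sibling group. We show that each $v_{ij}$ is found with probability at most $1/2$. Fix its forest, and treat the data from the rest of the domain as independent randomness of the learner.

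First give every background draw in this forest a fresh label, positive with probability $1/4$, and extend the learner arbitrarily to inconsistent samples. The new sample can be coupled to equal the true one unless the background repeats a node or hits $h^*$. By (7), this has probability at most $2\eta^4$. The positive and negative background draws are now independent Poisson samples with intensities $\mu/4$ and $3\mu/4$. They are independent of the polynomials and of the planted counts.

The planted counts, indexed by $[K]\times[k]$, are independent $\mathrm{Poisson}(\theta)$ variables and do not depend on the polynomials. Let $I$ be the set of trees in which some planted count is at least two. Let $I_l$ be the set of trees whose planted count at level $l$ is nonzero. We have
$$\mathbb E|I|\le\frac{Kk\theta^2}2\le\frac{\eta^2s}2,\qquad\mathbb E|I_j|\le a\le\eta s,\qquad\Pr\big[|I_l|>s\big]\le\frac{a^{s+1}}{(s+1)!}\le\frac{(e\eta)^2}k .$$
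Also $\Pr[i\in I\cup I_j]\le\eta^2/2+\eta$. Hence, with probability at least $1-3\eta$,
$$|I|\le s-1,\qquad|I_j|\le s-1,\qquad|I_l|\le s\ \text{ for all }l,\qquad i\notin I\cup I_j .$$
Condition on planted counts with these properties.

For $l=k,k-1,\dots,j+1$ in turn, delete the planted draws at level $l$ in the trees outside $I$. When level $l$ is treated, the deeper data depend on the polynomials only through their values on $I$. Condition on those values and on $f_1,\dots,f_{l-1}$. Since $|I\cup I_l|\le t$, the values of $f_l$ on $I_l\setminus I$ are independent and uniform.

Each deleted draw is thus a single uniform point in a sibling group that carries a uniform positive Poisson background of mean $R/4$. Deleting it changes the law of the data by at most
$$d_{\mathrm{TV}}\big(\mathrm{Poisson}(R/4)+1,\ \mathrm{Poisson}(R/4)\big)\le R^{-1/2}.$$
There are at most $ks$ deletions. So the joint law of $f_1,\dots,f_j$ and the data changes by at most $\eta$ in total variation.

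After the deletions, the data depend on $f_j$ only through its values on $I\cup I_j$. This set has at most $t-1$ elements and omits $i$. Hence $f_j(i)$ is uniform given the data and $f_1,\dots,f_{j-1}$, and $v_{ij}$ is found with probability at most $1/4$. In the original experiment, the probability is at most $1/4+4\eta+2\eta^4<1/2$.

• **Step (iv).** By Step (iii) and Markov's inequality, with probability at least $1/3$, at least a quarter of the $wKk$ planted nodes are not found. Let $T$ be the set of nodes drawn by the background. Let $\zeta_v=1$ for negative nodes and $\zeta_v=-1$ for positive nodes. Then
$$\lambda(E_{\hat h})-\lambda(E_{h^*})\ge\theta|h^*\setminus\hat h|+\tfrac12\mu(\hat h)-\tfrac12\mu(h^*)-\tfrac32\mu(T)+\sum_{v\in\hat h\setminus(h^*\cup T)}\mu_v\big(\zeta_v-\tfrac12\big).$$

A planted node that is not found contributes either $\theta$ to the first term, or at least $R/8\ge\theta$ to the second. The sibling groups of distinct planted nodes are disjoint. On the event above, these two terms therefore total at least $\theta wKk/4=\eta wsG/4$.

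By (7), $\mu(h^*)$ and $\mathbb E\mu(T)$ are at most $w\eta^4$. Given $h^*$, the sample and $\hat h$, the final sum is centered and has variance at most $w\eta^4$. By the inequalities of Markov and Chebyshev, with probability at least $0.8$ the last three terms total at least $-4w\eta^2$.

So with probability at least $1/3-0.2>0.1$, the excess is at least $\eta wsG/8\ge\eta dG/32$. ∎

*Proof of Theorem 2.*

• **Upper bound.** Empirical risk minimization achieves $C\sqrt{d/n}$, so only the second term of $\Phi_1$ needs proof. Take the symmetric difference of $F$ and of every hypothesis with one fixed member of $\mathcal H$. We may then assume that $\emptyset\in\mathcal H$ and that all members have at most $D$ points.

Fix $h^*$ with $\lambda(E_{h^*})\le\inf_h\lambda(E_h)+1$. Since $\mathbb E\|\nu|_{h^*}\|_2^2=\sum_{x\in h^*}\lambda_x^2e^{-\lambda_x}\le D$, w.h.p.
$$\|\nu|_{h^*}\|_2^2\le CD,\qquad\text{and hence}\qquad\nu(h^*)\le CD .$$

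In step 2, run the procedure of Lemma 3 on the positive examples of $N_2$ and $N_3$, which have intensity $\mu=\nu|_F$. The constant $B$ is fixed below. Discard the list if it exceeds the size bound of the lemma. Set
$$\mathcal G=\{\emptyset\}\cup\{h\cap U:h\in\mathcal H,\ U\in\mathcal U\}.$$
By (F1) and Lemma 2, we always have $\log(2|\mathcal G|)\le Cd\log(2\kappa)$ and $\Gamma_n(\mathcal G)\le Cd\kappa^{1/3}$. It remains to control the minimum in Proposition 2.

The choice $g=\emptyset$ gives $\nu(E_g\setminus Z^*)\le\nu(h^*)\le CD$. So there is a constant $C_5$, independent of $B$, such that the term $-c\sigma$ absorbs the minimum whenever $\sigma\ge C_5D$.

If instead $\sigma<C_5D$, then $F\subseteq Z^*\cup h^*$ gives $\|\mu\|_2^2\le BD$ for a constant $B$, which is the one we use. For $g=h^*\cap U$ we have $E_g\setminus Z^*=(F\cap h^*)\setminus U$. Lemma 3 then bounds the minimum, w.h.p., by $Cd\min\{\sqrt\kappa,\Lambda+\log(2\kappa)\}$.

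Since $\log(2\kappa)\le C\kappa^{1/3}$, the upper bound follows in both cases.

• **Lower bound, cube-root term.** Take all unions of $d$ disjoint blocks of size $b=\lfloor\kappa\rfloor$, on a domain with one extra point $x_0$. By the Varshamov-Gilbert bound, there are $M\ge\max\{2,2^{d/8}\}$ unions that pairwise differ in at least $d/8$ blocks.

Give each block point the mass $\theta=\min\{c_1b^{-1/3},n/(db)\}$. Lemma 1 with $\rho=db\theta/8$ yields
$$n\varepsilon_n(d,D)\ge c\,d\big(\sqrt{b\theta}-1\big)-22\,db\theta^2-2 .$$
Here $b\theta^2\le c_1^{3/2}\sqrt{b\theta}$. Taking $c_1$ small and using (F5), we obtain
$$n\varepsilon_n(d,D)\ge c\,d\sqrt{b\theta}\ge c\min\{d\kappa^{1/3},\sqrt{dn}\}.$$

• **Lower bound, remaining term.** We show that $n\varepsilon_n(d,D)\ge c\,d\min\{\sqrt\kappa,\Lambda^\beta\}$. If $\kappa<4$ or $n<d\exp(\exp(C_0))$, this follows from (F5). Otherwise put
$$k=\Big\lfloor\min\Big\{(\kappa/4)^{1/(2\beta)},\ \frac{\log\log(n/d)}{C_0}\Big\}\Big\rfloor\ge1,\qquad s=\min\{\lceil d/2\rceil,k\}.$$
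Since $k^{1/(k+1)}\le2$, the quantity $G=k^{s/(s+1)}$ satisfies $k^\beta/2\le G\le k^\beta$. Thus $4dG^2\le D$, and Lemma 4 gives the claim. The two lower bounds together give $c\,\Phi_\beta$.

• **Matching cases.** If $\Lambda\le\kappa^{1/3}$, the cube-root term dominates in both $\Phi_1$ and $\Phi_\beta$. If $\Lambda\ge\kappa$, then $\Phi_1=\Phi_\beta$, because $\beta\ge1/2$. In the remaining range, $\Phi_1/\Phi_\beta\le\Lambda^{2/(d+2)}\le\kappa^{2/(d+2)}$, which is at most $e^2$ when $d\ge\log\kappa$. ∎
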